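# Solving multistage stochastic programmes deterministically when small bounding functions exist

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deterministic forms of stochastic dual dynamic programming bound a convex multistage problem from below with cuts and from above with columns. They can take exponentially many iterations in the state dimension, even when a few cuts and columns would close the gap.

We show that the mere existence of small bounding functions is enough to approximate the optimal value deterministically. Consider a problem with $T$ stages, finitely many stage-wise independent outcomes, states in the unit ball and Lipschitz value functions. Given $K$, we construct one convex programme whose value lies, up to $\epsilon$, between the best lower bound from $K$ cuts per stage and the best upper bound from $K$ columns per stage. For linear problems of any dimension, it is solved in time polynomial in the input multiplied by $(KTM/\epsilon)^{O(\log T)}$, where $M$ bounds slopes and values. The bounding functions themselves are not recovered.

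If the costs are Lipschitz and only oracle calls are counted, polynomially many calls suffice, independently of the dimension $d$. If only the cuts are known to be few, every deterministic algorithm needs $\exp(\Omega(\sqrt d))$ calls.

*Keywords:* dynamic programming, multistage, SDDP, scenario generation, derandomisation

## 1. Introduction

Stochastic dual dynamic programming (SDDP), introduced in [18], approximates the value functions of a convex multistage problem by cuts. It relies on random sampling, both to explore the scenario tree and to estimate the cost of its policy.

In [3], Baucke, Downward and Zakeri remove the sampling. They maintain an upper-bound function built from stored points, or columns (see also [20]), and follow the path on which the two bounds disagree most. They prove that the bounds converge. This raises the question of what it costs to do without Monte Carlo simulation.

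The known bounds are exponential in some parameter. For deterministic path selection, [12] and [22] give iteration counts that are polynomial in the horizon $T$ and exponential in the state dimension $d$. The recent analysis of random selection in [14] has the same form. The sampling method of [13] is exponential in $T$, as are the scenario trees of [19], and the method of [21] is exponential in a power of the inverse accuracy. The dimension-free bounds of [2] require strong convexity.

A cutting-plane method can be slow for two different reasons: no small bounding functions exist, or they exist and the method fails to find them. The second occurs even without uncertainty. Kelley's method can take exponentially many iterations in $d$ on a problem where one cut and one column would suffice [16, Section 3.3.2].

This paper shows that the second difficulty can be overcome without randomness. Suppose that $K$ cuts and $K$ columns per stage, placed in the best possible way, would close the gap to $\delta$. For linear problems with stage-wise independent outcomes, we compute the optimal value to within $\delta+\epsilon$ in time quasi-polynomial in $K$, $T$, $1/\epsilon$ and the scale $M$, and polynomial in the input. Every run of the algorithm of [3] that terminates after $K$ iterations, sharing its cuts and columns, leaves such bounding functions behind. Our algorithm therefore competes with the most fortunate possible choice of trial points. If the gap can be closed from every state, we also obtain a near-optimal policy. We know of no earlier deterministic guarantee of this kind in unrestricted dimension.

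The idea is that $K$ cuts, or $K$ columns, behave like an automaton with $K$ states that reads the scenario. Such automata cannot distinguish the full tree from a suitable small list of scenarios. We optimise over these lists, with a spectral-norm penalty that stops the decisions from exploiting the missing branches.

Several ingredients are borrowed. The lists use the expander product of [10], organised as in the logarithmic method of [5]. That a function trapped between two simple functions can be integrated pseudorandomly is the sandwiching principle of [4], used with branching programs in [15]. Expander sampling of matrices with bounded factorisations appears in [7]. Our contribution is to carry these ideas from integration to optimisation over non-anticipative policies.

Section 2 converts cuts and columns into certificates of low rank. Section 3 gives the algorithm. Section 4 shows that cuts alone are not enough, and that polynomial time for general low-rank certificates would yield explicit hitting sets for branching programs.

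## 2. Algorithm preliminaries

There are $T\ge2$ stages. At stage $t$ an outcome $\omega\in\Omega=\{1,\dots,N\}$ occurs with probability $p_t(\omega)$, independently of the past. The state sets $\mathcal X_t$ are compact convex subsets of the unit ball of $\mathbb R^d$ under the Euclidean norm $|\cdot|$. We take $\mathcal X_0=\{x_0\}$ and $\mathcal X_T=\{0\}$, absorbing any final cost into the last stage.

The stage cost $c_t(x,y)$ depends on the incoming state $x\in\mathcal X_{t-1}$ and on the outgoing states $y=(y_\omega)_{\omega\in\Omega}\in\mathcal X_t^N$. It is convex and lower semicontinuous, with the value $+\infty$ representing constraints. For every $x$, it is finite for some $y$. Define

$$(\mathcal B_tW)(x)=\min_{y\in\mathcal X_t^N}\ c_t(x,y)+\sum_{\omega}p_t(\omega)W(y_\omega),\qquad V_T=0,\quad V_{t-1}=\mathcal B_tV_t. \tag{2.1}$$

We seek $V^*=V_0(x_0)$. Controls have been minimised out of $c_t$, so they may be chosen before the outcome, as in [3], or after it.

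We call the problem *linear* if its data are rational, each $\mathcal X_t$ is a polytope, and each $c_t$ is the value of a linear programme whose variables, including $x$ and $y$, range over a polytope.

### 2.1. Bounding functions

Whenever we speak of cuts and columns, we make the Lipschitz assumption of [3]: each $V_t$ is $\alpha$-Lipschitz on $\mathcal X_t$ under $\|\cdot\|$, which is the $1$-, $2$- or $\infty$-norm. We fix $M\ge1$ such that $\alpha\|z\|\le M|z|$ for all $z$.

A *cut* is a function $b+\langle\beta,x\rangle$ with $|b|\le M$ and dual norm $\|\beta\|_*\le\alpha$. In particular, $|\beta|\le M$. A *column* at stage $t$ is a pair $(s,\theta)\in\mathcal X_t\times[-M,M]$. We write $\underline V_t$ for the maximum of the cuts at stage $t$, and

$$\bar V_t(y)=\min_{\sigma\ge0,\ \sum_i\sigma_i=1}\ \sum_i\sigma_i\theta_i+\alpha\Big\|y-\sum_i\sigma_is_i\Big\|. \tag{2.2}$$

This is the dual form of the upper-bound function in [3].

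**Definition 2.1.** A *$K$-cut family* from stage $\tau$ has between one and $K$ cuts at each stage $\tau,\dots,T$, with only the zero cut at $T$. Each cut at stage $t-1$ is at most $\mathcal B_t\underline V_t$ on $\mathcal X_{t-1}$.

A *$K$-column family* from stage $\tau$ has between one and $K$ columns at each of these stages, with only $(0,0)$ at $T$. Each column $(s,\theta)$ at stage $t-1$ satisfies $\theta\ge(\mathcal B_t\bar V_t)(s)$.

Two such families *close the gap at $x\in\mathcal X_\tau$ to $\delta$* if stage $\tau$ has a cut $\ell$ and a column $(x,\theta)$ with $\theta-\ell(x)\le\delta$.

The algorithm of [3] only raises its lower-bound functions and only lowers its upper-bound functions. With cut and column sharing, its first $K$ iterations therefore produce families of this kind, provided $M$ bounds the stored numbers.

### 2.2. Certificates of low rank

A *history* is an element $h\in\Omega^t$, and $h\omega$ is its extension by one outcome.

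**Definition 2.2.** A scalar- or vector-valued function $\phi$ on $\Omega^t$ has *rank at most $K$* if, for each $0<s<t$, the functions $\phi(h,\cdot)$, $h\in\Omega^s$, span a space of dimension at most $K$.

The next fact is the usual construction of a barycentric spanner [1].

**Lemma 2.1.** *If $\phi$ has rank at most $K$ and $0\le s<t$, then there are $h_1,\dots,h_K\in\Omega^s$ and functions $\gamma_k:\Omega^s\to[-1,1]$ such that*

$$\phi(h,\cdot)=\sum_{k=1}^K\gamma_k(h)\,\phi(h_k,\cdot),\qquad\forall h\in\Omega^s.$$

*Proof.* Among the functions $\phi(h,\cdot)$, choose a basis of their span whose determinant, in fixed coordinates, is largest in absolute value. By Cramer's rule every coefficient has absolute value at most one. Pad with zero coefficients if necessary. □

**Definition 2.3.** An *upper certificate* consists of functions $\xi_t:\Omega^t\to\mathcal X_t$ and $u_t:\Omega^t\to[-M,M]$, each of rank at most $K$, with $u_T=0$ and

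$$u_{t-1}(h)\ge c_t\big(\xi_{t-1}(h),(\xi_t(h\omega))_\omega\big)+\sum_\omega p_t(\omega)u_t(h\omega). \tag{2.3}$$

Its value is $u_0$.

A *lower certificate* consists of affine functions $\ell_t(h,x)=b_t(h)+\langle\beta_t(h),x\rangle$, where $b_t$ and $\beta_t$ have rank at most $K$ and are bounded by $M$. We require $\ell_T=0$ and

$$\ell_{t-1}(h,x)\le c_t(x,y)+\sum_\omega p_t(\omega)\ell_t(h\omega,y_\omega),\qquad\forall x\in\mathcal X_{t-1},\ y\in\mathcal X_t^N. \tag{2.4}$$

Its value is $\ell_0(x_0)$.

Let $U_K$ be the infimum of the upper values and $L_K$ the supremum of the lower values. Backward induction gives $L_K\le V^*\le U_K$. These certificates are related to the primal and dual decision rules of [11], but no basis functions are prescribed. Their definition needs no Lipschitz assumption.

To account for the norm in (2.2), we define the *relaxed problem*, whose stage costs are

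$$\tilde c_t(x,z)=\min_{y\in\mathcal X_t^N}\ c_t(x,y)+\alpha\sum_\omega p_t(\omega)\|y_\omega-z_\omega\|. \tag{2.5}$$

It has the same value functions, because $\min_{z\in\mathcal X_t}\{\alpha\|y-z\|+V_t(z)\}=V_t(y)$ for every $y\in\mathcal X_t$.

**Lemma 2.2.** *Every initial cut of a $K$-cut family is the first function of a lower certificate for the relaxed problem. Every initial column value of a $K$-column family is the value of an upper certificate for the relaxed problem.*

*Proof.* Let $(s_i,\theta_i)$ be a column at stage $t-1$, and write $(s'_j,\theta'_j)$ for the columns at stage $t$. The minimisers in $(\mathcal B_t\bar V_t)(s_i)$ give one probability vector for each $\omega$. Make it row $i$ of a matrix $S_t(\omega)$. With $z^i_\omega=\sum_jS_t(\omega)_{ij}s'_j$, we have

$$\theta_i\ge\tilde c_t(s_i,z^i)+\sum_\omega p_t(\omega)\sum_jS_t(\omega)_{ij}\theta'_j. \tag{2.6}$$

Let the row vector $\sigma$ start as the unit mass on the chosen initial column, and set $\sigma(h\omega)=\sigma(h)S_t(\omega)$. Define $(\xi_t(h),u_t(h))$ as the $\sigma(h)$-average of the columns at stage $t$. Averaging (2.6) and using the convexity of $\tilde c_t$ gives (2.3).

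Now let $\ell_i$ be a cut at stage $t-1$, and write $\ell'_j$ for the cuts at stage $t$. Since $\underline V_t$ is $\alpha$-Lipschitz,

$$\tilde c_t(x,z)-\ell_i(x)+\sum_\omega p_t(\omega)\max_j\ell'_j(z_\omega)\ge0,\qquad\forall x,z.$$

Write each maximum as a maximum over probability vectors. By the minimax theorem, these vectors can be chosen independently of $(x,z)$. Taking them as the rows of new matrices $S_t(\omega)$, we obtain

$$\ell_i(x)\le\tilde c_t(x,z)+\sum_\omega p_t(\omega)\sum_jS_t(\omega)_{ij}\ell'_j(z_\omega),\qquad\forall x,z.$$

Define $\sigma$ as before, and let $\ell_t(h,\cdot)$ be the $\sigma(h)$-average of the cuts at stage $t$. Averaging gives (2.4).

In both constructions, the dependence on a prefix $h$ is linear in $\sigma(h)$, which has at most $K$ entries. This gives the rank bound. The bounds by $M$ are preserved by averaging. □

## 3. Multistage setting

We now construct a convex programme whose value is close to the interval $[L_K,U_K]$. We first state what is needed from a reduced set of scenarios. We then supply it for two blocks of stages, and finally for the whole horizon.

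### 3.1. Thinning the scenario tree

A *list* is a finite indexed collection of histories, with repetitions allowed. An *array* on a list assigns a point of the unit ball to each entry.

Suppose that for each $t$ we have a list $P_t$ of histories of length $t$, where $P_0$ contains only the empty history. Let $\mathbb E_t$ denote the uniform average over $P_t$. Let $\mathbb E_t^+$ denote the average over $P_{t-1}\times\Omega$ with weights $p_t(\omega)/|P_{t-1}|$.

**Definition 3.1.** A *$(K,\eta)$-scheme* consists of such lists, together with lower semicontinuous convex penalties $\pi_t(y,x)\in[0,\infty]$, where $y$ is an array on $P_{t-1}\times\Omega$ and $x$ is an array on $P_t$. The following must hold for all functions $u:\Omega^t\to\mathbb R$ and $\beta,\xi:\Omega^t\to\mathbb R^d$ of rank at most $K$ that are bounded by one:

- (S1) $|\mathbb E_t^+u-\mathbb E_tu|\le\eta$;
- (S2) $|\mathbb E_t^+\langle\beta,y\rangle-\mathbb E_t\langle\beta,x\rangle|\le\pi_t(y,x)$ for all arrays $y$ and $x$;
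- (S3) $\pi_t(y,x)\le\eta$ when both arrays are obtained by evaluating $\xi$.

Given a scheme, we solve

$$v=\min\ J,\qquad J=\sum_{t=1}^T\Big(\mathbb E_{t-1}\,c_t(x_{t-1},y_t)+M\pi_t(y_t,x_t)\Big), \tag{3.1}$$

over arrays $y_t$ and $x_t$ with values in $\mathcal X_t$. An entry $h$ of $P_{t-1}$ pays $c_t(x_{t-1}(h),(y_t(h,\omega))_\omega)$. Problem (3.1) is convex and has no rank constraints.

**Theorem 3.1.** *For every $(K,\eta)$-scheme,*

$$L_K-TM\eta\ \le\ v\ \le\ U_K+2TM\eta.$$

*Proof.* Take an upper certificate, and obtain all the arrays by evaluating the functions $\xi_t$. By (2.3) and (S1),

$$\mathbb E_{t-1}c_t\le\mathbb E_{t-1}u_{t-1}-\mathbb E_t^+u_t\le\mathbb E_{t-1}u_{t-1}-\mathbb E_tu_t+M\eta.$$

By (S3), each penalty term is at most $M\eta$. Summing over $t$ gives $v\le u_0+2TM\eta$.

Next take a lower certificate and arbitrary feasible arrays. Applying (S1) to $b_t/M$ and (S2) to $\beta_t/M$ gives

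$$\mathbb E_t^+\ell_t(y_t)\le\mathbb E_t\ell_t(x_t)+M\eta+M\pi_t(y_t,x_t), \tag{3.2}$$

where the history argument is suppressed. From (2.4),

$$\mathbb E_{t-1}\ell_{t-1}(x_{t-1})\le\mathbb E_{t-1}c_t+\mathbb E_t^+\ell_t(y_t). \tag{3.3}$$

Sum (3.2) over $t\ge1$ and (3.3) over $t\ge2$. Since $\ell_T=0$, we obtain

$$c_1(x_0,y_1)+\mathbb E_1^+\ell_1(y_1)\le J+TM\eta. \tag{3.4}$$

By (3.3) with $t=1$, the left side is at least $\ell_0(x_0)$. □

### 3.2. The two-block case

Let $A$ and $B$ be lists of outcome sequences for two adjacent blocks of stages, with $A$ first. Suppose that both sizes are powers of four. The list $A\times B$ contains all concatenations. We now define a shorter list $A\circ B$.

We use the Margulis–Gabber–Galil graphs [9, Section 8]. For every $q$ there is an explicit $8$-regular graph on $q^2$ vertices whose random-walk operator has norm at most $5\sqrt2/8$ on functions of mean zero.

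Fix $0<\lambda<1$, and let $r$ be the least integer with $(25/32)^r\le\lambda$. Put $D=64^r$, so that $D\le64\lambda^{-17}$. Take the graph on $\max(|A|,|B|)$ vertices, and fix maps from its vertices onto $A$ and onto $B$, each with fibres of equal size. The list $A\circ B$ has one entry for each walk of length $2r$. This entry is the pair $(a,b)$ given by the first and last vertices of the walk.

The size $|A\circ B|=D\max(|A|,|B|)$ is again a power of four. For real functions $\varphi$ on $A$ and $\psi$ on $B$, the eigenvalue bound gives

$$\big|(\mathbb E_{A\circ B}-\mathbb E_{A\times B})\,\varphi(a)\psi(b)\big|\le\lambda\,(\mathbb E_A\varphi^2)^{1/2}(\mathbb E_B\psi^2)^{1/2}. \tag{3.5}$$

A *move* replaces $A\times B$ by $A\circ B$, or the reverse. There may be a third factor $C$, before or after the pair, which the move leaves unchanged. We call the version containing $A\times B$ the *full list* and the other the *sparse list*. A function on the full list restricts to a function on the sparse list.

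For an $\mathbb R^d$-valued function $z$ on the full list, define

$$\rho(z)=\max_{c\in C}\ \max_{\varphi,\psi}\ (\mathbb E_{A\circ B}-\mathbb E_{A\times B})\,\varphi(a)\langle\psi(b),z(a,b,c)\rangle, \tag{3.6}$$

where $\varphi:A\to\mathbb R$ and $\psi:B\to\mathbb R^d$ satisfy $\mathbb E_A\varphi^2\le1$ and $\mathbb E_B|\psi|^2\le1$. The inner maximum is the spectral norm of an $|A|\times d|B|$ matrix that depends linearly on $z$. Hence $\rho$ is convex, and it can be evaluated to any precision in polynomial time.

**Lemma 3.1.** *Let $\Delta$ denote the difference between the sparse and full averages in a move. Let $u,\beta,\xi$ be as in Definition 3.1. Then, for every $z$,*

$$|\Delta u|\le K\lambda,\qquad|\Delta\langle\beta,z\rangle|\le K\rho(z),\qquad\rho(\xi)\le K\lambda.$$

*Proof.* Fix $c$, and split the history between the blocks $A$ and $B$. By Lemma 2.1, each of $u$, $\beta$ and $\xi$ has the form $\sum_{k\le K}\gamma_k(a)\phi_k(b)$, with $|\gamma_k|\le1$ and $|\phi_k|\le1$.

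For $u$, apply (3.5) to each term. For $\beta$, each pair $(\pm\gamma_k,\phi_k)$ is admissible in (3.6). Averaging over $c$ gives the first two claims.

For $\xi$, take any admissible $\varphi$ and $\psi$, and write

$$\varphi(a)\langle\psi(b),\xi\rangle=\sum_{k\le K}\big(\varphi(a)\gamma_k(a)\big)\,\langle\psi(b),\phi_k(b)\rangle.$$

Both factors of each term have mean square at most one, so (3.5) gives the last claim. □

### 3.3. The general case

Applying $\circ$ once per stage would multiply the size of the list by $D^T$. We therefore merge blocks of equal length, and keep the unmerged blocks in a stack that is itself compressed. Only the top of the stack ever has to be expanded.

**Lemma 3.2.** *For $0<\eta\le1$ there is an explicit $(K,\eta)$-scheme, all of whose lists have size at most $N^3(KT/\eta)^{O(\log T)}$. Each penalty is a minimum, over auxiliary variables subject to linear constraints, of a constant plus multiples of terms (3.6). The auxiliary variables are indexed by $O(\log T)$ lists that obey the same size bound.*

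*Proof.* Put $\lambda=\eta/(4TK^2)$, and let $n$ be the least power of four with $n\ge2N/\eta$.

*The lists.* For each stage $t$, choose a list $A_{\{t\}}$ of $n$ outcomes whose frequencies are within $1/n$ of $p_t$. Replacing $p_t$ by this list changes the mean of any function bounded by one by at most $\eta/2$.

For a dyadic interval $I$ of stages with halves $I'$ and $I''$, define $A_I=A_{I'}\circ A_{I''}$. If $2^\nu$ is the largest power of two dividing $t$, define

$$P_t=P_{t-2^\nu}\circ A_{(t-2^\nu,\,t]}. \tag{3.7}$$

With $H=\lfloor\log_2T\rfloor$, we have $|A_I|\le nD^H$. The recursion (3.7) takes one step for each nonzero binary digit of $t$, so $|P_t|\le nD^{2H+1}$.

*The moves.* Fix $t$ and its exponent $\nu$. Write $I_j=(t-2^j,t]$ and $I'_j=(t-2^{j+1},t-2^j]$. For $j<\nu$, the largest power of two dividing $t-2^j$ is $2^j$. Two moves therefore give

$$\begin{aligned}P_{t-2^j}\times A_{I_j}&=(P_{t-2^{j+1}}\circ A_{I'_j})\times A_{I_j}\\&\longrightarrow\ P_{t-2^{j+1}}\times A_{I'_j}\times A_{I_j}\\&\longrightarrow\ P_{t-2^{j+1}}\times(A_{I'_j}\circ A_{I_j})=P_{t-2^{j+1}}\times A_{I_{j+1}}.\end{aligned}$$

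Start from $P_{t-1}\times A_{\{t\}}$ and do this for $j=0,\dots,\nu-1$. One further move reaches $P_t$. The chain has $2\nu+1\le2T$ moves. Each of its lists has size at most $n^3D^{4H+1}$, which is the claimed bound.

*The penalty.* Given $y$ and $x$, assign a point of $[-1,1]^d$ to each entry of each list in the chain, subject to three linear conditions:

1. on the first list, an entry $(h,j)$ receives $y(h,\omega_j)$, where $\omega_j$ is the outcome listed at $j$;
2. on the last list, the assignment is $x$;
3. in every move, the assignment on the sparse list is the restriction of the assignment on the full list.

Let $z_i$ be the assignment on the full list of move $i$. Define

$$\pi_t(y,x)=\frac\eta2+K\min\sum_i\rho(z_i),$$

where the minimum is over all such assignments, and is $+\infty$ if there are none. This function is convex and lower semicontinuous.

*The three conditions.* Write $\mathbb E_t^+-\mathbb E_t$ as the error from rounding $p_t$ plus the differences along the chain. The first claim of Lemma 3.1 bounds the quantity in (S1) by $\eta/2+2TK\lambda\le\eta$. The second claim bounds the quantity in (S2) by $\eta/2+K\sum_i\rho(z_i)$ for every admissible assignment. For (S3), evaluate $\xi$ on every list. This assignment is admissible, and the third claim gives $\pi_t\le\eta/2+2TK^2\lambda=\eta$. □

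The algorithm is as follows. Given $K$, $M$ and $0<\epsilon\le1$, build this scheme with $\eta=\epsilon/(4TM)$, and solve (3.1) to accuracy $\epsilon/2$. The lists depend on neither the costs nor the dimension.

**Theorem 3.2.** *The algorithm solves one convex programme with $dN^3(KTM/\epsilon)^{O(\log T)}$ state variables, and returns a number $\hat v$ with*

$$L_K-\epsilon\le\hat v\le U_K+\epsilon.$$

*For a linear problem of input length $\Lambda$, or its relaxed problem, it runs deterministically in time $\Lambda^{O(1)}(KTM/\epsilon)^{O(\log T)}$.*

*Proof.* The size and accuracy follow from Lemma 3.2 and Theorem 3.1. The programme is feasible, since any feasible policy can be evaluated on all the lists.

For a linear problem, include the controls and all auxiliary variables explicitly. We then minimise a linear function, plus norms and maxima of norms, over a rational polytope. The objective can be evaluated to any precision in polynomial time. The ellipsoid method solves such a problem to additive accuracy in deterministic polynomial time [6]. □

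Applying the algorithm to the relaxed problem and using Lemma 2.2 gives our main conclusion.

**Corollary 3.1.** *Under the assumptions of Section 2.1, $\hat v$ is at least every $K$-cut bound at $x_0$, less $\epsilon$, and at most every $K$-column bound at $x_0$, plus $\epsilon$. If some pair of such families closes the gap at $x_0$ to $\delta$, then $|\hat v-V^*|\le\delta+\epsilon$.*

The programme also provides decisions. In the next statement, the families may differ from state to state.

**Corollary 3.2.** *Under the assumptions of Section 2.1, suppose that $K$-cut and $K$-column families can close the gap to $\delta$ at every state of every stage. Then there is a feasible policy with expected cost at most $V^*+2T(\delta+\epsilon)$, each of whose decisions is obtained from one run of the algorithm with $NK$ in place of $K$.*

*Proof.* Consider the first decision. Let $z=y_1$ be the first array in the computed solution for the relaxed problem. The column family at $x_0$ and Theorem 3.1 show that this solution has $J\le V^*+\delta+\epsilon$.

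For each $\omega$, there is a cut family from stage 1 with an initial cut $\ell^\omega$ satisfying $\ell^\omega(z_\omega)\ge V_1(z_\omega)-\delta$. On histories beginning with $\omega$, apply the construction of Lemma 2.2 to this family. The resulting intercepts and slopes have rank at most $NK$, and (2.4) holds for $t\ge2$. This is all that was used to derive (3.4). Hence

$$\tilde c_1(x_0,z)+\sum_\omega p_1(\omega)V_1(z_\omega)\le J+\frac\epsilon4+\delta\le V^*+2\delta+2\epsilon.$$

Implement the decision $y$ that attains the minimum in (2.5). Since $V_1$ is $\alpha$-Lipschitz, $c_1(x_0,y)+\sum_\omega p_1(\omega)V_1(y_\omega)$ obeys the same bound.

Repeat this at each later stage from the realised state, solving the last stage directly. Taking expectations and summing the one-stage losses gives the result. □

### 3.4. Counting oracle calls

The quasi-polynomial factor comes from making the scheme explicit. It disappears if we count only the information requested about the costs.

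In the *oracle model*, $c_t$ equals a convex $M$-Lipschitz function $G_t$ on a known compact convex set, and equals $+\infty$ elsewhere. A call at a point of this set returns the value and a subgradient of $G_t$. Other computation is not counted.

**Theorem 3.3.** *In the oracle model, a deterministic algorithm obtains the accuracy of Theorem 3.2 and Corollary 3.1 with a number of calls that is polynomial in $K$, $T$, $N$ and $M/\epsilon$, and independent of $d$.*

*Proof.* Put $r=K^2$, and let $\mathcal F_t$ be the class of functions $\Omega^t\to[-1,1]$ of rank at most $r$. Applying Lemma 2.1 at every split writes each of them as a matrix product

$$\phi(\omega_1,\dots,\omega_t)=\Gamma_1(\omega_1)\cdots\Gamma_t(\omega_t).$$

For $s<t$, row $k$ of $\Gamma_s(\omega)$ holds the coefficients of $h_{s-1,k}\,\omega$, where $h_{s-1,k}$ is the $k$th history chosen at the previous split. The last factor holds the values $\phi(h_{t-1,k}\,\omega)$. All the matrices have size at most $r\times r$ and entries in $[-1,1]$.

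Changing every entry by at most $\eta/(4Tr^T)$ changes the product by at most $\eta/4$. Thus $\mathcal F_t$ has an $\eta/4$-net in the uniform norm whose size has logarithm $O(T^2Nr^2\log(rT/\eta))$.

Given $P_{t-1}$, draw $m$ independent entries from $P_{t-1}\times\Omega$ with the weights of $\mathbb E_t^+$. By Hoeffding's inequality, the sample mean of a given net function errs by more than $\eta/2$ with probability at most $2e^{-m\eta^2/8}$. A union bound shows that, for

$$m=O\big(T^2NK^4\eta^{-2}\log(KT/\eta)\big),$$

some list $P_t$ of size $m$ satisfies $|\mathbb E_t^+\phi-\mathbb E_t\phi|\le\eta$ for all $\phi\in\mathcal F_t$. Fix such lists. This requires no oracle call.

Define $\pi_t(y,x)$ as the supremum of the left side of (S2) over all admissible $\beta$. Then (S1) and (S2) hold. If $\beta$ and $\xi$ have rank at most $K$ and are bounded by one, multiplying their expansions from Lemma 2.1 shows that $\langle\beta,\xi\rangle\in\mathcal F_t$. This gives (S3).

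Take $\eta=\epsilon/(4TM)$. Programme (3.1), including the extra variables of (2.5) if needed, involves $O(TmN)$ points of the unit ball. Its feasible set is known, and its objective is $O(TM)$-Lipschitz. The projected subgradient method reaches accuracy $\epsilon/2$ in $O(T^3M^2mN/\epsilon^2)$ iterations [16, Section 3.2.3], each of which uses at most $Tm$ calls. □

### 3.5. Discussion

The two certificates have separate roles in Theorem 3.1. The upper certificate shows that some good policy pays almost no penalty. The lower certificate shows that any gain from exploiting the missing branches is paid back through the penalty. The algorithm needs to know neither of them.

The proof of Theorem 3.1 does not use the fact that $c_t$ is the same at every vertex of a stage. It holds unchanged if $c_t$ depends on the preceding history, provided the underlying outcomes are independent. The constants in our construction are large, and we make no claim about practical running times.

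## 4. Limits of deterministic methods

We finish by examining the hypotheses and the running time. All the results in this section concern the oracle model.

### 4.1. A test problem

Let $T=d+1$, and let the outcomes be fair signs. For $t\le d$, let $\mathcal X_t$ consist of the points of $[-1,1]^d/\sqrt d$ whose coordinates after the $t$th vanish. The first $d$ stages have zero cost and forced dynamics $y_\omega=x+\omega e_t/\sqrt d$. The last stage costs $G(x)$, where $G$ is given by the oracle. Thus

$$V^*=\mathbb E\,G(\omega/\sqrt d),\qquad\omega\text{ uniform on }\{-1,1\}^d.$$

There are no decisions to make. For the functions below, Monte Carlo simulation estimates $V^*$ to constant accuracy and confidence with $O(d)$ calls.

### 4.2. Results

The first result shows that the hypothesis on columns cannot be dropped. Its use of a resisting oracle is in the spirit of the integration bounds of [8].

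**Theorem 4.1.** *Let $0<\delta\le1/20$ and $\alpha=M=\sqrt d$, with the Euclidean norm. Suppose that a deterministic algorithm estimates $V^*$ to within $1/4$ on every test problem for which some $(d+2)$-cut family gives a bound of at least $V^*-\delta$. Then its worst-case number of calls on these problems exceeds $\frac14e^{\delta\sqrt d/2}$.*

*Proof.* At least one call is needed. Suppose that $Q$ calls suffice, where $1\le Q\le\frac14e^{\delta\sqrt d/2}$, and put $R=\sqrt{2\ln(4Q)}\le\sqrt d$. Answer the first $Q$ calls as for the function $R|x|$, with subgradient zero at the origin. Let $q_i$ be the nonzero query points, scaled to unit length.

For a random sign vector $\zeta$, Hoeffding's inequality gives $\mathbb P(|\langle\zeta,q_i\rangle|>R)\le1/(2Q)$. We may therefore fix $\zeta$ with $|\langle\zeta,q_i\rangle|\le R$ for all $i$. The functions

$$G^0(x)=R\max\{0,\max_i\langle q_i,x\rangle\},\qquad G^1(x)=\max\{G^0(x),|\langle\zeta,x\rangle|\}$$

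are convex and $\sqrt d$-Lipschitz, and both are consistent with every answer.

The maximal inequality for sub-Gaussian variables gives

$$\mathbb E\,G^0(\omega/\sqrt d)\le R\sqrt{2\ln(Q+1)/d}\le R^2/\sqrt d\le\delta.$$

So the zero cuts are accurate to within $\delta$ for $G^0$.

For $G^1$, put

$$W_t(x)=\mathbb E\,\Big|\langle\zeta,x\rangle+\frac1{\sqrt d}\sum_{j>t}\zeta_j\omega_j\Big|,\qquad0\le t\le d.$$

Each $W_t$ is the maximum of at most $d+2$ affine functions, with slopes bounded by $\sqrt d$ and intercepts bounded by one. Moreover, $W_{t-1}=\mathcal B_tW_t$ and $W_d\le G^1$, so these affine functions form a cut family. Since $G^1\le W_d+G^0$, the bound $W_0(0)$ is accurate to within $\delta$.

The variable $\langle\zeta,\omega\rangle/\sqrt d$ has second moment one and fourth moment at most three. Hölder's inequality therefore gives $W_0(0)\ge1/\sqrt3$. Both problems satisfy the hypothesis, and their values differ by at least $1/\sqrt3-1/20>1/2$. The algorithm returns the same number for both, which is a contradiction. □

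Our second result concerns the exponent $O(\log T)$. A *read-once branching program* of width $w$ reads $d$ signs in order, has at most $w$ states after each sign, and then accepts or rejects. A *hitting set* contains an accepted string for every such program that accepts at least half of all strings. The generator of [17] gives explicit hitting sets of size $(wd)^{O(\log d)}$. Constructing them in polynomial time is a long-standing goal of derandomisation.

**Theorem 4.2.** *Suppose that a deterministic oracle algorithm estimates $V^*$ to within $1/5$ whenever $L_K=U_K$, in time polynomial in $K$, $M$, $T$, $N$ and $d$. Then hitting sets for read-once branching programs can be constructed in time polynomial in $w$ and $d$.*

*Proof.* For $S\subseteq\{-1,1\}^d$, define the convex $d$-Lipschitz function

$$G_S(x)=\max\Big\{0,\ \max_{\omega\in S}\big(1-d+\sqrt d\,\langle\omega,x\rangle\big)\Big\}. \tag{4.1}$$

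At a vertex $\omega/\sqrt d$ it equals one if $\omega\in S$, and zero otherwise. So $V^*=2^{-d}|S|$. Take $\operatorname{sign}(0)=1$. If $x\in\mathcal X_d$ and $\operatorname{sign}(x)\notin S$, then $G_S(x)=0$ and zero is a subgradient at $x$.

Let $S$ be the set accepted by a program of width $w$. For $t\le d$, pad $h\in\{-1,1\}^t$ with zeros, and set

$$\xi_t(h)=\frac h{\sqrt d},\qquad u_t(h)=\mathbb P(\omega\in S\mid h),\qquad\ell_t(h,x)=u_t(h)\big(1-t+\sqrt d\,\langle h,x\rangle\big).$$

Conditions (2.3) and (2.4) hold with equality along the forced dynamics for $t\le d$. They hold at the last stage by (4.1). The function $u_t$ depends on a prefix only through the state of the program, so it has rank at most $w$. The function $\xi_t$ has rank at most $d$, and the slope $d\,u_t\xi_t$ has rank at most $wd$. Thus $L_K=U_K=V^*$ for $K=wd$ and $M=d$.

Run the algorithm with these parameters on $G=0$, and collect the sign vectors of its queries. Its output is at most $1/5$. If the collected vectors missed $S$, the same run would be valid for $G_S$, so $2^{-d}|S|\le2/5$. They therefore form a hitting set. □

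This argument uses general low-rank certificates. It does not exclude an easier polynomial-time algorithm for cuts and columns alone.

Low-rank certificates can indeed be far smaller than cut families. The function $G_S$ vanishes at the midpoint of any two distinct vertices, so an affine minorant is positive at no more than one vertex. Hence $K$ cuts per stage prove a bound of at most $K2^{-d}$. When $S$ is accepted by a program of polynomial width and contains half of the strings, cut families of constant accuracy are exponentially large, whereas (3.1) has quasi-polynomial size.

### 4.3. Solution verification

The guarantee $L_K-\epsilon\le\hat v\le U_K+\epsilon$ always holds, but the algorithm does not check that $K$ is large enough for this interval to be short. In this respect it gives less than a completed run of [3].

For low-rank certificates in the oracle model, this limitation is unavoidable. The problem with $G=0$ has exact certificates of rank at most $d$. Yet after fewer than $2^{d-1}$ calls, the answers are also consistent with $G_S$, where $S$ is the set of sign vectors not yet queried, and that problem has value greater than $1/2$. Whether small cut and column families can themselves be found in quasi-polynomial time, whenever they exist, is not settled here.
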